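# The Time–Risk Frontier of Functional-Edged Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional-edged network carries a smooth curve on every edge, and its adjacency tensor has a Tucker decomposition with one community basis shared by both node modes. We study how accurately such a network can be estimated from irregular observations with a given amount of computation. For $m$ nodes, $s$ communities, $n$ observations and smoothness $\alpha$, we construct an estimator with running time $n^{O(D)}$ whose risk is, up to logarithms, at most

$$\Big(\frac{ms}{n}\min\Big\{1,\frac{s}{\sqrt D}\Big\}\Big)^{\frac{4\alpha}{4\alpha+1}}+\frac{ms}{n}+\Big(\frac{s^2}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

No eigengap or incoherence condition is needed. We prove a matching lower bound for estimators that are multilinear of degree $D$ in the responses, uniformly in $m,s,n,D$. The frontier has a plateau: no degree up to $s^2$ improves on polynomial time, while larger budgets lower the risk continuously to the minimax rate. The algorithm lifts the Grassmann manifold through a rectangular Young diagram. The lower bound uses a prior whose likelihood has an approximate square root of low degree.

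## I. INTRODUCTION

Passenger flows between stations, traffic between devices and contacts between people all vary continuously in time. Each system is a network whose edges are curves. Usually every curve is seen at only a few time points, and these points differ from edge to edge. Estimation must then borrow strength across both time and edges.

Xu and Zhang [1] introduced the Functional Edged Network (FEN) model for such data. It combines a shared community basis, a smooth functional mode and a mask for irregular observations. Their error bound concerns the global minimizer of a nonconvex problem, and it contains the norm of all the observed noise, so it gives no rate of convergence. Their algorithm is shown to approach a stationary point. This leaves open how much accuracy a computable estimator can draw from smoothness and community structure together.

We answer this question for every computational budget and for a growing number of communities. Up to logarithms, and with hardness measured by polynomial degree, there are three regimes.

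- For $D\le s^2$, the best risk is the one attained in polynomial time.
- For $s^2\le D\le D_*$, with $D_*$ given in (2), the risk decreases as $D^{-2\alpha/(4\alpha+1)}$.
- For $D\ge D_*$, the risk is minimax.

The plateau is invisible in rank-one tensor problems. When $s$ is a power of $m$, it extends from polynomial to stretched-exponential time. Obtaining the dependence on $s$ requires a spectral hierarchy for subspaces instead of single vectors. It also requires an estimation lower bound that remains valid when detecting the signal is easy.

Section II reviews related work. Section III formulates the model and states the theorems. Section IV describes the algorithm, and Section V concludes. All proofs are in the Appendix.

## II. LITERATURE REVIEW

### A. Functional Tensor Estimation

Han, Shi and Zhang [2] analyzed a functional CP decomposition on a common time grid, with incoherent components. Chen, Yang and Yao [3] and Huang et al. [4] combined local smoothing with convex low-rank penalties. These local methods allow the subspace to move, and so they estimate it anew in every time window. The exponent $4\alpha/(4\alpha+1)$ is classical in nonparametric testing [5].

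However, these works do not relate the estimation risk to the running time.

### B. Dynamic And Multilayer Network Analysis

Pensky [6] obtained minimax rates for dynamic block models by penalized least squares over all clusterings. Lei and Lin [7] aggregated debiased squares of the layers, and our polynomial-time step is a version of their idea. For two communities and $L$ layers, Lei, Zhang and Zhu [8] showed that signal accumulates like $L$ statistically, but like $\sqrt L$ for tests of logarithmic degree. Theirs is the closest result on networks. Luo and Gao [9] proved low-degree lower bounds for graphon estimation.

These results do not give matching bounds between polynomial time and exhaustive search.

### C. Computational Trade-Offs For Tensors

Zhang and Xia [10] identified a computational gap in Tucker estimation. Subexponential trade-offs are known for random constraint satisfaction [11] and, through the Kikuchi hierarchy, for rank-one tensor PCA [12], [13]. Schmidhuber and Hastings [14] removed the logarithmic losses for noisy XOR. A time–rank trade-off for overcomplete CP decomposition appears in [15]. For a diagram with one row, our lift acts on the bosonic space used in [13].

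For lower bounds we use the low-degree framework [16], in the form introduced for estimation by Schramm and Wein [17]. Recent estimation bounds for tensor models [18], [19] proceed through cumulants, and [19] connects them to the overlap of two independent signals. Our argument also uses this overlap. It needs no cumulants, so the prior may be conditioned on a global regularity event.

In summary, to our knowledge, a trade-off with matching dependence on the Tucker rank was not known, even without a functional mode.

## III. MODEL AND RISK FRONTIER

### A. Notation

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The matrix units are $E_{ij}$. For an array $\mathbf M=(M_h)_h$ of $m\times m$ matrices, put

$$\|\mathbf M\|_F^2=\sum_h\|M_h\|_F^2,\qquad G(\mathbf M)=\sum_h(M_hM_h^T+M_h^TM_h).$$

For functional tensors, put $\langle\mathcal X,\mathcal X'\rangle=m^{-2}\sum_{i,j}\int_0^1X_{ij}(t)X'_{ij}(t)\,dt$, with norm $\|\cdot\|_2$. We write $q=\log n$ and $a\vee b=\max\{a,b\}$. The constants $C,c>0$, and those implicit in $\lesssim$, depend only on $\alpha$. Running time counts real arithmetic operations, with eigendecompositions at cubic cost.

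### B. Model Formulation

**Assumption 1.** The smoothness $\alpha\ge1$ is an integer and $2\le s\le m/2$. The network belongs to the class $\mathcal F$ of functional tensors with entries in the Sobolev space $H^\alpha[0,1]$ such that

$$X(t)=\Phi\,C(t)\,\Phi^T,\qquad \Phi^T\Phi=I_s,\qquad |X_{ij}(t)|\le1,\qquad \|\mathcal X^{(\alpha)}\|_2\le1 .$$

This is the one-sample FEN model with no restriction on the number of temporal basis functions. The roughness penalty in [1] corresponds to $\alpha=1$.

**Assumption 2.** We observe $n\ge ms$ independent, identically distributed pairs $(z_k,Y_k)$. The design point $z_k=(i_k,j_k,t_k)$ is uniform on $[m]^2\times[0,1]$, and $Y_k=X_{i_kj_k}(t_k)+\xi_k$, where $\mathbb E[e^{\theta\xi_k}\mid z_k]\le e^{\theta^2/2}$ for all real $\theta$.

Most edges may thus be unobserved. Two examples are *Gaussian responses*, where $\xi_k\sim N(0,1)$, and *binary responses*, where $Y_k\in\{\pm1\}$.

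### C. Model Inference

Define

$$\rho(D)=\Big(\frac{ms^2}{n\sqrt{D\vee s^2}}\Big)^{\frac{4\alpha}{4\alpha+1}},\qquad \rho_\infty=\frac{ms}{n}+\Big(\frac{s^2}{n}\Big)^{\frac{2\alpha}{2\alpha+1}},\tag{1}$$

$$D_*=\min\Big\{s^2\Big(\frac n{ms}\Big)^{\frac1{2\alpha}},\ m^2\Big(\frac{s^2}{n}\Big)^{\frac1{2\alpha+1}}\Big\}.\tag{2}$$

Substitution shows that $\rho(D)\le\rho_\infty$ whenever $D\vee s^2\ge D_*$. Also $D_*\le ms$: use the first term in (2) if $n/(ms)\le(m/s)^{2\alpha}$, and the second otherwise.

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $D\ge1$, Algorithm 1 runs in time $n^{O(D)}$ and satisfies*

$$\sup_{\mathcal X\in\mathcal F}\mathbb E\|\hat{\mathcal X}-\mathcal X\|_2^2\le C(\log n)^6\,\big(\rho(D)+\rho_\infty\big).$$

*For $D\le s^2$ it runs in time $n^{O(1)}$.*

*Proof.* See Appendix B.

For the converse, we say that an estimator has *degree $D$* if its value at each point $z$ is

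$$\sum_{A\subset[n],\,|A|\le D}f_A(z;z_1,\dots,z_n)\prod_{k\in A}Y_k,\tag{3}$$

with square-integrable coefficients. As in [14], the coefficients may depend arbitrarily on the whole design. For binary responses, (3) contains every polynomial of degree at most $D$. For Gaussian responses it contains the multilinear ones.

**Theorem 2.** *Under Assumptions 1 and 2, let the responses be Gaussian or binary, and let $D\vee s^2\le D_*$. There is a prior supported on $\mathcal F$ with*

$$\mathbb E\|\mathcal X\|_2^2\ge c\,\rho(D)/(\log n)^4$$

*under which every estimator of degree $D$ satisfies*

$$\mathbb E\|\hat{\mathcal X}-\mathcal X\|_2^2\ \ge\ \mathbb E\|\mathcal X\|_2^2-\frac{C(D\vee s^2)\log n}{n}.$$

*Proof.* See Appendix C.

The subtracted term is at most $C\rho_\infty\log n$. Hence, once $\rho(D)/\rho_\infty\gg(\log n)^5$, these estimators are asymptotically no better under this prior than $\hat{\mathcal X}=0$.

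**Corollary 1.** *For Gaussian or binary responses, every estimator has worst-case risk at least $c\rho_\infty$ over $\mathcal F$. For every $D\ge1$, every estimator of degree $D$ has worst-case risk at least $c(\rho(D)+\rho_\infty)/(\log n)^5$.*

*Proof.* See Appendix D.

The lower bounds are unconditional statements about the class (3). Reading degree $D$ as time $\exp(\tilde O(D))$ is the usual low-degree heuristic [16]. It is not a theorem about all algorithms, and it has exceptions in other models [20]. Algorithm 1 is spectral and is not itself of the form (3).

As an example, take $\alpha=1$, $s=m^{1/4}$ and $n=m^2$, so that each edge is observed once on average. Table I lists the resulting rates.

**Table I.** The frontier at budget $D=m^\gamma$, up to logarithms.

| Budget | Risk | Regime |
|---|---|---|
| $0\le\gamma\le1/2$ | $m^{-3/5}$ | attained in polynomial time |
| $1/2\le\gamma\le7/8$ | $m^{-2(1+\gamma)/5}$ | trade-off |
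| $\gamma\ge7/8$ | $m^{-3/4}$ | minimax |

## IV. ESTIMATION ALGORITHM

### A. Grassmann Manifold And Its Lift

The difficult step is to maximize $\sum_h\|PM_hP\|_F^2$ over projectors $P$ of rank $r=2s$. We relax this to an eigenvalue problem, in the spirit of coherent-state quantization [21].

Let $w\ge r$ be an integer and $d=rw$. Let $\mathcal S$ be the irreducible real orthogonal representation of the symmetric group on $d$ letters whose Young diagram has $r$ rows of length $w$. The transposition $(ab)$ acts on $\mathcal S$ by $F_{ab}$, and on $(\mathbb R^m)^{\otimes d}$ by the swap $S_{ab}$. Define

$$\mathcal H=\{\psi\in(\mathbb R^m)^{\otimes d}\otimes\mathcal S:\ S_{ab}F_{ab}\psi=\psi\ \text{ for all }a\ne b\}.$$

Let $M_{[a]}$ denote $M$ acting on the $a$th tensor factor, and put

$$\Gamma(M)=\sum_aM_{[a]},\qquad B_a(M)=\sum_{b\ne a}M^T_{[b]}F_{ab},\qquad H(N,M)=\sum_aN_{[a]}B_a(M).$$

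Both $\Gamma(M)$ and $H(N,M)$ preserve $\mathcal H$, and their norms are always taken on $\mathcal H$. By definition,

$$H(N,M)^T=H(N^T,M^T)=H(M,N).\tag{4}$$

For arrays, put $H(\mathbf N,\mathbf M)=\sum_hH(N_h,M_h)$. We use two classical facts.

**(F1) Jucys–Murphy elements** [22]. Let $a\notin A\subset[d]$. Every eigenvalue of $\sum_{b\in A}F_{ab}$ is the column index minus the row index of the box containing $|A|+1$ in some standard tableau of the diagram. Thus this operator is $\preceq wI$, and it equals $(w-r)I$ when $|A|=d-1$.

**(F2) Schur–Weyl duality** [23]. The space $\mathcal H$ is the irreducible $GL_m$-module with the same diagram. It has dimension at most $m^d$, and its weights have entries in $[0,w]$. Thus $0\preceq\Gamma(uu^T)\preceq wI$ on $\mathcal H$ for unit vectors $u$. For an $r$-dimensional subspace $V$, the space $\mathcal H\cap(V^{\otimes d}\otimes\mathcal S)$ is spanned by a unit vector $\psi_V$, on which $GL(V)$ acts by $\det^w$. Thus $\Gamma(M)\psi_V=w\operatorname{tr}(M)\psi_V$ whenever the rows and columns of $M$ lie in $V$.

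**Lemma 1.** *For every $m\times m$ matrix $M$:*

*(i) $\sum_aB_a(M)^TB_a(M)\preceq d\,\Gamma(MM^T)+(w-r)H(M,M)$.*

*(ii) $H(M,M)\preceq w\Gamma(MM^T)$ and $H(M,M)\preceq w\Gamma(M^TM)$.*

*(iii) If the rows and columns of $M$ lie in an $r$-dimensional subspace $V$, then $\langle\psi_V,H(M,M)\psi_V\rangle\ge(w^2-rw)\|M\|_F^2$.*

*Proof.* See Appendix A.

Part (iii) shows that the true subspace nearly attains the value $w^2\|M\|_F^2$. Part (ii) allows any vector with such a value to be rounded. The two bounds approach each other when $w\gg r$, that is, when $d\gg s^2$.

### B. Iterative Method

Set

$$\bar D=\min\{D,D_*\},\quad L=\big\lceil(\rho(D)+\rho_\infty)^{-1/(2\alpha)}\big\rceil,\quad T=\lceil\log_2n\rceil,\quad \nu=\frac n{6T}.$$

> **Algorithm 1** Estimation with budget $D$
>
> **Require:** the observations, $s$, $\alpha$, $D$.
>
> **Ensure:** the estimate $\hat{\mathcal X}$.
>
> Set $\hat{\mathbf X}=0$ and repeat $T$ times:
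>
> 1. Form coefficient arrays from three fresh batches. Subtract $\hat{\mathbf X}$ from each to obtain $\mathbf A,\mathbf A',\mathbf A''$.
> 2. Compute the matrix $\Pi$ from $\mathbf A,\mathbf A'$ by the subspace step.
> 3. Set $\tilde X_h=\hat X_h+\Pi A''_h\Pi$ for every $h$.
> 4. Replace $\hat{\mathbf X}$ by the retraction of $\tilde{\mathbf X}$.
>
> Return $\hat X(t)=m\sum_h\hat X_he_h(t)$.

*1) Coefficient Arrays.* Divide $[0,1]$ into $L$ equal intervals. Let $(e_h)$ be the $\alpha L$ orthonormal functions given by the Legendre polynomials of degree less than $\alpha$ on each interval. Then $|e_h|\lesssim\sqrt L$. The target coefficients are $X_h=m^{-1}\int_0^1X(t)e_h(t)\,dt$.

Take $3T$ disjoint batches with independent Poisson($\nu$) sizes, and return zero if these sizes sum to more than $n$. Each batch gives the array

$$\frac m\nu\sum_{k\in\text{batch}}Y_k\,e_h(t_k)\,E_{i_kj_k}=X_h+W_h,$$

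which defines the noise array $\mathbf W$.

*2) Subspace Step.* If $\bar D\le s^2$, let $\Pi$ be a rank-$r$ projector maximizing $\operatorname{tr}\big(\Pi\sum_h(A_hA_h'^T+A_h^TA'_h)\big)$. This is an $m\times m$ eigenvalue problem. No lift is used, and we put $w=1$ for the analysis.

If $\bar D>s^2$, put $w=96\lceil\bar D/s\rceil$. Let $\psi$ maximize $\langle\psi,H(\mathbf A,\mathbf A')\psi\rangle$ over unit vectors in $\mathcal H$, and set

$$\Pi_{ij}=w^{-1}\langle\psi,\Gamma(E_{ij})\psi\rangle .$$

Here $\bar D\le d\le384\bar D$ and $r/w\le1/48$. The ambient dimension is at most $(mr)^d$, and Young's orthogonal form gives the matrices $F_{ab}$ explicitly. The step therefore takes time $n^{O(D)}$.

In both cases $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=r$, by (F2) in the second case.

*3) Retraction.* Let $P$ project onto the top $s$ eigenvectors of $G(\tilde{\mathbf X})$. The retraction is $(P\tilde X_hP)_h$. It plays the role of the symmetric HOSVD in [1].

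## V. CONCLUSION

We determined the estimation risk of functional-edged networks as a function of the computational budget, up to logarithmic factors and with hardness measured by degree. The result covers irregular observations down to $n=ms$ and up to $m/2$ communities. At a resolution of $L$ time intervals, finding the communities costs $(ms^2/n)\sqrt{L/(D\vee s^2)}$ in risk. Balancing this against the bias $L^{-2\alpha}$ produces the frontier.

Our analysis assumes a uniform design, and the hard instances use a growing number of temporal basis functions. Nonuniform masks and a small temporal rank remain to be studied. It would also be valuable to derive the plateau from a standard average-case hardness assumption.

## APPENDIX

### A. Proof Of Lemma 1

For distinct $a,b,c$ we have $F_{ab}F_{ac}=F_{bc}F_{ab}$. By (F1), for $b\ne c$,

$$\sum_{a\notin\{b,c\}}F_{ab}F_{ac}=F_{bc}\big((w-r)I-F_{bc}\big)=(w-r)F_{bc}-I.$$

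Write $B_a=B_a(M)$. In $\sum_aB_a^TB_a=\sum_a\sum_{b,c\ne a}M_{[b]}M^T_{[c]}F_{ab}F_{ac}$, separate the terms $b=c$ from the others. This gives

$$\sum_aB_a^TB_a=d\,\Gamma(MM^T)+(w-r)H(M,M)-\Gamma(M)\Gamma(M)^T,$$

which proves (i). Since $d=rw$, part (i) implies

$$0\preceq\sum_a(B_a-wM_{[a]}^T)^T(B_a-wM_{[a]}^T)\preceq(w+r)\big(w\Gamma(MM^T)-H(M,M)\big).$$

Together with $H(M,M)=H(M^T,M^T)$, this proves (ii).

For (iii), use the matrix units of an orthonormal basis of $V$. We have $F_{ab}\psi_V=S_{ab}\psi_V$, and the swap $S$ of two factors satisfies

$$(E_{ij}\otimes E_{kl})S=E_{il}\otimes E_{kj}.\tag{5}$$

Hence, by (F2),

$$H(M,M)\psi_V=\sum_{i,j,k,l}M_{ij}M_{lk}\big(\Gamma(E_{il})\Gamma(E_{kj})-\delta_{lk}\Gamma(E_{ij})\big)\psi_V=\big(w^2\|M\|_F^2-w(\operatorname{tr}M)^2\big)\psi_V.$$

Finally, $(\operatorname{tr}M)^2\le r\|M\|_F^2$. ∎

### B. Proof Of Theorem 1

We use two standard inequalities for independent centered variables $W_x$ and fixed $d_1\times d_2$ matrices. Symmetrization and the matrix Khintchine inequality [24, Ch. 4] give

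$$\mathbb E\Big\|\sum_xW_xA_x\Big\|^2\lesssim\log(d_1+d_2)\ \mathbb E\max\Big\{\Big\|\sum_xW_x^2A_x^TA_x\Big\|,\Big\|\sum_xW_x^2A_xA_x^T\Big\|\Big\}.\tag{6}$$

For an independent copy $(W'_x)$, decoupling [25, §6.1] gives

$$\mathbb E\Big\|\sum_{x\ne y}W_xW_yA_{xy}\Big\|\le4\,\mathbb E\Big\|\sum_{x,y}W_xW'_yA_{xy}\Big\|.\tag{7}$$

The batch sizes sum to more than $n$ with probability at most $e^{-n/6}$, and the loss is then at most one. We may therefore analyze the algorithm on an infinite supply of observations. The batches are then independent Poisson processes, and $\mathbf W$ is centered.

For a fixed Legendre degree, the $m^2L$ entries of $\mathbf W$ are independent. In the noise estimates below we treat one degree at a time, so that $h$ ranges over $L$ values. The triangle inequality restores all $\alpha$ degrees at the cost of a constant.

We have $L\lesssim(n/ms)^{1/(2\alpha)}$. Together with (2), $D_*\le ms$ and $\alpha\ge1$, this gives

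$$w\lesssim m,\qquad wL\lesssim n/m.\tag{8}$$

**Lemma 2.** *Let $\kappa$ be the largest squared entry of $\mathbf W$. Let $v$ be the largest squared Euclidean norm of a row or column of any $W_h$. Then every entry has variance at most $2/\nu$, and*

$$\mathbb E(v+w\kappa)\lesssim\bar v:=q^5m/n,\qquad \mathbb E\|G(\mathbf W)\|\lesssim qL\bar v.$$

*Proof.* Each entry is a centered compound Poisson variable with intensity $\nu/(m^2L)$ and jumps $(m/\nu)Ye_h(t)$. The variance bound follows from $\mathbb E[Y^2\mid z]\le2$. Put $b=m\sqrt L/\nu$. Since $Y$ is sub-Gaussian, the logarithmic moment generating function of an entry is at most $C\theta^2/\nu$ for $|\theta|\le1/b$. Bernstein's inequality and a union bound give $\mathbb E\kappa\lesssim q/\nu+q^2b^2$.

The variable $v$ is the maximum of $2mL$ sums of squares. By symmetrization and the maximal inequality for Rademacher sums,

$$\mathbb Ev\le2m/\nu+C\sqrt q\ \mathbb E\sqrt{\kappa v}.$$

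Cauchy–Schwarz then yields $\mathbb Ev\lesssim m/\nu+q\,\mathbb E\kappa$. The first bound follows from (8) and $\nu\asymp n/q$. For the second, apply (6) to $[W_1\cdots W_L]$ and $[W_1^T\cdots W_L^T]$, whose variance terms are at most $Lv$. ∎

**Lemma 3.** *Let $\bar D>s^2$, let $\mathbf R$ be a fixed array, and let $\mathbf W,\mathbf W'$ come from different batches. Then*

$$\mathbb E\|H(\mathbf W,\mathbf R)\|\lesssim w^2\sqrt{sq\bar v}\,\|\mathbf R\|_F,\qquad \mathbb E\|H(\mathbf W,\mathbf W')\|\lesssim w^2q\bar v\big(s+s^2\sqrt{L/d}\big).$$

*Proof.* Fix $h$, a matrix $M$ and $\psi\in\mathcal H$, and put $\beta_a=B_a(M)\psi$. The invariance of $\psi$ gives $\beta_c=S_{ac}F_{ac}\beta_a$. Expanding the square and using (5),

$$\sum_{i,j}W_{h,ij}^2\Big\|\sum_a(E_{ij})_{[a]}\beta_a\Big\|^2=\sum_a\sum_{i,j}W_{h,ij}^2\Big\langle\beta_a,\Big((E_{jj})_{[a]}+\sum_{c\ne a}(E_{jj})_{[a]}(E_{ii})_{[c]}F_{ac}\Big)\beta_a\Big\rangle.$$

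The first part is at most $v\sum_a\|\beta_a\|^2$. The operator in the second part is block diagonal in the standard basis of $(\mathbb R^m)^{\otimes d}$. Each block has the form $\sum_{c\ne a}\gamma_cF_{ac}$ with $0\le\gamma_c\le\kappa$. It is therefore $\kappa$ times a convex combination of the operators in (F1), so it is $\preceq\kappa wI$. Thus

$$\sum_{i,j}W_{h,ij}^2\|H(E_{ij},M)\psi\|^2\le(v+w\kappa)\sum_a\|B_a(M)\psi\|^2 .$$

By (4), the same bound holds for the transposed operators, with $M^T$ in place of $M$. Since $\log(2\dim\mathcal H)\lesssim dq$, inequality (6) and Lemma 1(i) give, for every fixed array $\mathbf M$,

$$\mathbb E\|H(\mathbf W,\mathbf M)\|^2\lesssim dq\bar v\ \lambda_{\max}\big(d\,\Gamma(G(\mathbf M))+(w-r)H(\mathbf M,\mathbf M)\big).\tag{9}$$

For $\mathbf M=\mathbf R$, Lemma 1(ii) and (F2) bound the eigenvalue by $w^2\|\Gamma(G(\mathbf R))\|\le2w^3\|\mathbf R\|_F^2$. This proves the first claim.

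Now let $\eta=\mathbb E\|H(\mathbf W,\mathbf W')\|$. The operator $H(\mathbf W,\mathbf W)$ is a quadratic form in the entries of $\mathbf W$. By (5), its diagonal part acts on $\mathcal H$ as

$$\sum_{h,i,j}W_{h,ij}^2\sum_{a\ne b}(E_{ii})_{[a]}(E_{jj})_{[b]},$$

which has norm at most $d^2L\kappa$. By (7), its off-diagonal part has expected norm at most $4\eta$. Apply (9) conditionally with $\mathbf M=\mathbf W'$, and use $\|\Gamma(G)\|\le d\|G\|$ and Lemma 2. We obtain

$$\eta^2\lesssim dq\bar v\,(d^2qL\bar v+w\eta).$$

Hence $\eta\lesssim q\bar v(d^{3/2}\sqrt L+dw)$. This is the second claim, because $d=2sw$. ∎

*The subspace step.* Condition on the earlier rounds, and let $\mathbf R=\mathbf X-\hat{\mathbf X}$. The rows and columns of all $R_h$ lie in one subspace $V$ of dimension $r$. Put $\ell=\operatorname{tr}((I-\Pi)G(\mathbf R))$. We claim that

$$\mathbb E\ell\le\tfrac1{24}\|\mathbf R\|_F^2+C\sqrt{sq\bar v}\,\|\mathbf R\|_F+Cq\bar v\Big(s+s^2\sqrt{L/(\bar D\vee s^2)}\Big).\tag{10}$$

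Suppose first that $\bar D>s^2$, and let $\Delta=\|H(\mathbf A,\mathbf A')-H(\mathbf R,\mathbf R)\|$. Lemma 1(ii), the optimality of $\psi$ and Lemma 1(iii) give

$$\tfrac12w^2\operatorname{tr}(\Pi G(\mathbf R))\ge\langle\psi,H(\mathbf R,\mathbf R)\psi\rangle\ge(w^2-rw)\|\mathbf R\|_F^2-2\Delta.$$

So $\ell\le(2r/w)\|\mathbf R\|_F^2+4\Delta/w^2$. Now (10) follows from bilinearity, (4) and Lemma 3.

Suppose next that $\bar D\le s^2$. Comparing $\Pi$ with the projector onto $V$ gives

$$\ell\le2\sup_Q\Big|\operatorname{tr}\Big(Q\Big(\sum_h(A_hA_h'^T+A_h^TA'_h)-G(\mathbf R)\Big)\Big)\Big|,$$

where $Q$ ranges over projectors of rank $r$. Let $R,W,W'$ be the $m\times mL$ matrices obtained by placing the slices side by side. Let $P_R$ project onto the row space of $R$, which has dimension at most $r$. The cross terms satisfy

$$|\operatorname{tr}(QWR^T)|\le\|WP_R\|_F\|R\|_F,\qquad \mathbb E\|WP_R\|_F^2\le2mr/\nu\lesssim s\bar v.$$

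The pure noise term is at most $r\|WW'^T\|$. Given $W'$, the two variance terms in (6) for $WW'^T$ are at most $v\|W'\|^2$ and $Lvv'$, where $v'$ is the analogue of $v$ for $\mathbf W'$. Lemma 2 gives $\mathbb E\|WW'^T\|\lesssim q\bar v\sqrt L$. The terms with transposed slices are handled in the same way. This proves (10).

*Update and retraction.* For $a,b\in[0,1]$ we have $(1-ab)^2\le(1-a)+(1-b)$. In an eigenbasis of $\Pi$, this gives $\sum_h\|R_h-\Pi R_h\Pi\|_F^2\le\ell$. The third batch is independent of $\Pi$, and $\mathbb E\|\Pi W''_h\Pi\|_F^2\le2r^2/\nu$. Therefore

$$\mathbb E\|\tilde{\mathbf X}-\mathbf X\|_F^2\le\mathbb E\ell+2\alpha Lr^2/\nu.$$

By the choice of $P$,

$$\sum_h\|\tilde X_h-P\tilde X_hP\|_F^2\le\operatorname{tr}((I-P)G(\tilde{\mathbf X}))\le\operatorname{tr}((I-\Phi\Phi^T)G(\tilde{\mathbf X}))\le2\|\tilde{\mathbf X}-\mathbf X\|_F^2.$$

So the retraction multiplies the squared error by at most $(1+\sqrt2)^2<6$. By (10) and the arithmetic–geometric mean inequality, the next residual satisfies

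$$\mathbb E\|\mathbf R_{\rm next}\|_F^2\le\tfrac12\|\mathbf R\|_F^2+Cq^6\Big(\frac{ms}n+\frac{ms^2}n\sqrt{\frac L{\bar D\vee s^2}}+\frac{s^2L}n\Big).$$

The middle term in the bracket equals $\rho(\bar D)^{1+1/(4\alpha)}\sqrt L$, and $\rho(\bar D)\le\rho(D)+\rho_\infty$. By the choice of $L$, the whole bracket is $\lesssim\rho(D)+\rho_\infty$. The initial squared error is at most one, and it contributes at most $1/n$ after $T$ rounds. Finally, Taylor's formula on each interval bounds the squared approximation bias by $L^{-2\alpha}\le\rho(D)+\rho_\infty$. ∎

### C. Proof Of Theorem 2

We first transfer the problem to a Gaussian shift model. We then bound the correlation in that model by an overlap tail, and finally construct the prior.

Let $Z\sim N(0,I_N)$, and write $\|p\|_\gamma^2=\mathbb E|p(Z)|^2$. The map sending a polynomial $p$ to $\bar p(x)=\mathbb Ep(x+Z)$ is a degree-preserving bijection. The Hermite expansion gives

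$$\mathbb Ep(x+Z)^2=\sum_j\frac{\|\nabla^j\bar p(x)\|_F^2}{j!},\qquad \|\nabla p\|_\gamma^2\le\deg(p)\,\|p\|_\gamma^2.\tag{11}$$

**Lemma 4.** *Let $u_1,\dots,u_N$ be bounded orthonormal functional tensors, and put $\mathcal X_x=(2n)^{-1/2}\sum_cx_cu_c$. For every scalar statistic $f$ of the form (3), there is a polynomial $p$ on $\mathbb R^N$ of degree at most $D$ such that*

$$\mathbb Ep(x+Z)=\mathbb E_{\mathcal X_x}f,\qquad \mathbb Ep(x+Z)^2\le\mathbb E_{\mathcal X_x}f^2$$

*whenever the entries of $\mathcal X_x$ are bounded by $1/2$.*

*Proof.* By multilinearity, $\mathbb E_{\mathcal X_x}f$ is a polynomial $\bar p(x)$ of degree at most $D$. This defines $p$. Expand $f=\sum_Bg_B\prod_{k\in B}\xi_k$, where $g_B$ depends on $x$ and on the design. Given the design, the $\xi_k$ are independent and centered, with variance at least $1/2$. So $\mathbb Ef^2\ge\sum_B2^{-|B|}\mathbb Eg_B^2$. Moreover,

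$$\partial_{c_1}\cdots\partial_{c_j}\bar p(x)=(2n)^{-j/2}\sum_{k_1,\dots,k_j\ \text{distinct}}\mathbb E\big[g_{\{k_1,\dots,k_j\}}u_{c_1}(z_{k_1})\cdots u_{c_j}(z_{k_j})\big].$$

Apply Cauchy–Schwarz to the at most $n^j$ summands, and then Bessel's inequality over $(c_1,\dots,c_j)$. This gives $\|\nabla^j\bar p(x)\|_F^2\le2^{-j}j!\sum_{|B|=j}\mathbb Eg_B^2$. Now use (11). ∎

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $\pi$ be a law on $\{x\in\mathbb R^N:|x|\le\lambda\}$, with $\lambda\ge2$, that is invariant under $x\mapsto-x$. Let $\zeta=\langle x,x'\rangle$ for independent $x,x'\sim\pi$. Suppose that an integer $J\ge C_0D\log\lambda$ satisfies*

$$\mathbb P(|\zeta|>J/20)\le(2\lambda^2)^{-J}.\tag{12}$$

*Reweight $\pi\otimes\pi$ by a density proportional to $e^\zeta\mathbf 1\{|\zeta|\le J/20\}$, and let $\theta=x+x'$ under the new law. Then every polynomial map $f:\mathbb R^N\to\mathbb R^N$ of degree at most $D$ satisfies*

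$$\big(\mathbb E\langle f(\theta+Z),\theta\rangle\big)^2\le25J\ \mathbb E|f(\theta+Z)|^2.$$

*Proof.* Since $\zeta$ is symmetric, the normalizing constant $\tau=\mathbb E[e^\zeta\mathbf 1\{|\zeta|\le J/20\}]$ is at least $1/2$. Let $\Lambda_x(y)=\exp(\langle x,y\rangle-|x|^2/2)$. Let $\Lambda_x^{\le J}$ be the sum of the coefficients of $u^0,\dots,u^J$ in the power series of $\Lambda_{ux}$ in $u$. Define

$$\Psi=\tau^{-1/2}\,\mathbb E_{x\sim\pi}\Lambda_x^{\le J}.$$

This is a polynomial of degree at most $J$. We show that $\Psi^2$ acts on low-degree polynomials like the density of $\theta+Z$ relative to $Z$.

Let $p$ have degree at most $2D$. Completing the square gives

$$\mathbb E[p(Z)\Lambda_{ux}(Z)\Lambda_{u'x'}(Z)]=e^{uu'\zeta}\,\bar p(ux+u'x').$$

Write $\bar p(ux+u'x')=\sum_{a+b\le2D}c_{ab}u^au'^b$. By Taylor's formula, Cauchy–Schwarz and (11),

$$\sum_{a,b}|c_{ab}|\le\sum_{j\le2D}\|\nabla^j\bar p(0)\|_F\frac{(2\lambda)^j}{j!}\le2(2\lambda)^{2D}\|p\|_\gamma.$$

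Put $\exp_k(\zeta)=\sum_{j\le k}\zeta^j/j!$. Comparing coefficients,

$$\mathbb E[p(Z)\Lambda^{\le J}_x(Z)\Lambda^{\le J}_{x'}(Z)]=\sum_{a,b}c_{ab}\exp_{J-(a\vee b)}(\zeta).$$

We may assume $J\ge4D$, so that each index $k=J-(a\vee b)$ is at least $J/2$. If $|\zeta|\le J/20$, then

$$|e^\zeta-\exp_k(\zeta)|\le\sum_{j>J/2}(e/10)^j\le2\cdot3^{-J/2}.$$

Otherwise we use $|\exp_k(\zeta)|\le e\lambda^{2J}$ and (12). Averaging over $x,x'$ and dividing by $\tau$,

$$\big|\mathbb E[p(Z)\Psi(Z)^2]-\mathbb Ep(\theta+Z)\big|\le20(2\lambda)^{2D}3^{-J/2}\|p\|_\gamma.\tag{13}$$

Normalize $f$ so that $\mathbb E|f(\theta+Z)|^2=1$. For some fixed $\theta_0$ with $|\theta_0|\le2\lambda$, the polynomial $g=f(\theta_0+\cdot)$ has $\|g\|_\gamma\le1$. Since $f=\sum_{j\le D}(-\theta_0\cdot\nabla)^jg/j!$, (11) gives $\|f\|_\gamma\le(2\lambda)^De^{\sqrt D}$.

Apply (13) to the three polynomials $1$, $|f|^2$ and $p_f(y)=\langle f(y),y\rangle-\operatorname{div}f(y)$. Gaussian hypercontractivity gives $\||f|^2\|_\gamma\le3^D\|f\|_\gamma^2$. Gaussian integration by parts gives $\|p_f\|_\gamma^2\le\|f\|_\gamma^2+\|\nabla f\|_\gamma^2\le(D+1)\|f\|_\gamma^2$. For $C_0$ large, all three errors in (13) are therefore at most one. In particular,

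$$\|\Psi\|_\gamma^2\le2,\qquad\|\Psi f\|_\gamma^2\le2.$$

Integration by parts also gives

$$\mathbb Ep_f(\theta+Z)=\mathbb E\langle f(\theta+Z),\theta\rangle,\qquad \mathbb E[p_f(Z)\Psi(Z)^2]=2\,\mathbb E\langle\Psi(Z)f(Z),\nabla\Psi(Z)\rangle.$$

By (11), $\|\nabla\Psi\|_\gamma^2\le2J$. Hence $|\mathbb E\langle f(\theta+Z),\theta\rangle|\le1+4\sqrt J\le5\sqrt J$. ∎

The next lemma supplies the overlap tail. A random core occasionally has an unusually large low-rank block, which would spoil this tail. We exclude such cores by a quantum expander condition, similar to the one in Pisier's packing theorem [26].

**Lemma 6.** *Let $1\le L\le n$ and $s_0=\lfloor s/2\rfloor$. There is a law on arrays $y\in\mathbb R^{m\times m\times L}$, invariant under $y\mapsto-y$, with the following properties. The rows and columns of all slices of $y$ lie in one subspace of dimension at most $s_0$. Also $\|y\|_F^2\ge m^2L/2$ and $\max|y_{ijl}|\le C\sqrt q$. For $k\ge qs^2$, two independent draws satisfy*

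$$\frac{|\langle y,y'\rangle|}{m^2L}\le\frac{C(qk)^{3/2}}{s^2m\sqrt L}$$

*except with probability $Cs^2e^{-k}$.*

*Proof.* Let $U\in\{\pm1\}^{m\times s_0}$ and $K_1,\dots,K_L\in\{\pm1\}^{s_0\times s_0}$ have independent uniform entries. Let the $l$th slice of $y$ be $s_0^{-1}UK_lU^T$. We condition on the event $\mathcal G$ that

$$\|y\|_F^2\ge\frac{m^2L}2,\quad \max|y_{ijl}|\le C\sqrt q,\quad \|U\|^2\le Cm,\quad \Big\|\sum_l(K_l\otimes K_l-\mathbb E[K_l\otimes K_l])\Big\|\le Cqs\sqrt L.$$

Given $U$, each $y_{ijl}$ is a Rademacher sum of variance one. By the Paley–Zygmund inequality, the first condition has probability at least $1/12$. For large $C$, each other condition fails with probability at most $1/100$. For the second and third, use the standard sub-Gaussian bounds [25]. For the fourth, use (7), then (6) twice, and then Markov's inequality. Thus $\mathbb P(\mathcal G)\ge1/20$, and $\mathcal G$ is invariant under $(K_l)\mapsto(-K_l)$.

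Conditioning two independent draws multiplies probabilities by at most $400$. It therefore suffices to bound the failure probability on $\mathcal G\cap\mathcal G'$ under the unconditioned law.

On $\mathcal G$, all projectors $P,Q$ of ranks $a,b$ satisfy

$$\sum_l\|PK_lQ\|_F^2=\operatorname{vec}(P)^T\Big(\sum_lK_l\otimes K_l\Big)\operatorname{vec}(Q)\le abL+Cqs\sqrt{abL}.\tag{14}$$

Put $A=U^TU'$, so that $\langle y,y'\rangle=s_0^{-2}\sum_l\langle K_l,AK'_lA^T\rangle$. Given $U'$, the function $\|A\|_F$ of $U$ is convex and $\|U'\|$-Lipschitz, with mean at most $s_0\sqrt m$. By Talagrand's convex concentration inequality [25], $\|A\|_F^2\lesssim mk$ on $\mathcal G'$, except with probability $2e^{-k}$.

Let $\sigma_1\ge\dots\ge\sigma_{s_0}$ be the singular values of $A$, and put $\sigma_{s_0+1}=0$. Write $A=\sum_a(\sigma_a-\sigma_{a+1})O_a$, where $O_a$ is the partial isometry formed from the first $a$ singular pairs. Then

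$$\sum_a(\sigma_a-\sigma_{a+1})\sqrt a\le\sum_a\sigma_a/\sqrt a\lesssim\sqrt q\,\|A\|_F.\tag{15}$$

Put $\omega_{ab}=\sum_l\langle K_l,O_aK'_lO_b^T\rangle$. There are two cases.

- If $abL\le s^2$, apply Cauchy–Schwarz and (14) for both cores. This gives $|\omega_{ab}|\lesssim qs\sqrt{abL}$ on $\mathcal G\cap\mathcal G'$.
- If $abL>s^2$, condition on $U,U'$ and $(K'_l)$. On $\mathcal G'$, (14) shows that $\omega_{ab}$ is a Rademacher sum of variance $\lesssim qabL$. So $|\omega_{ab}|\lesssim\sqrt{qkabL}$, except with probability $2e^{-k}$.

Since $k\ge qs^2$, we have $|\omega_{ab}|\lesssim\sqrt{ab}\sqrt{qkL}$ in both cases. A union bound over $(a,b)$ and (15) give $|\langle y,y'\rangle|\lesssim s^{-2}\,qmk\sqrt{qkL}$, as required. ∎

*The prior.* Put $\rho=\rho(D)$, so that $ms/n\le\rho\le1$. Set

$$L=\lceil\rho^{-1/(2\alpha)}\rceil,\qquad J=\lceil C_0q(D\vee s^2)\rceil,\qquad \varepsilon^2=c_1\rho/q^4,$$

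where $c_1$ is a small constant. Fix a smooth function $\chi$ supported in $(0,1)$ with $\int\chi^2=1$. Let $u_{ijl}$ equal $m\sqrt L\,\chi(Lt-l+1)$ on the edge $(i,j)$, and zero on all other edges. These tensors are orthonormal.

Let $\pi$ be the law of $x=\sqrt{2n}\,\varepsilon y/(m\sqrt L)$, with $y$ from Lemma 6. For small $c_1$ we have $n\varepsilon^2\le|x|^2\le n$, so we take $\lambda=\sqrt n$. Apply Lemma 6 with $k=CqJ$ for a large constant $C$. Except with probability $(2n)^{-J}$,

$$|\zeta|\lesssim\frac{n\varepsilon^2q^3J^{3/2}}{s^2m\sqrt L}\lesssim c_1J\cdot\frac{n\rho\sqrt{D\vee s^2}}{s^2m\sqrt L}=c_1J\cdot\frac{\rho^{-1/(4\alpha)}}{\sqrt L}\le c_1J.$$

So (12) holds for small $c_1$. Our prior is the law of $\mathcal X_\theta$, with $\theta$ as in Lemma 5.

On the $l$th interval, the edge $(i,j)$ of $\mathcal X_\theta$ equals $\varepsilon(y_{ijl}+y'_{ijl})\chi(Lt-l+1)$. All rows and columns lie in one subspace of dimension at most $2s_0\le s$. The entries are bounded by $C\varepsilon\sqrt q\le1/2$, and $\|\mathcal X_\theta^{(\alpha)}\|_2^2\le C\varepsilon^2qL^{2\alpha}\le1$. Hence $\mathcal X_\theta\in\mathcal F$.

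By symmetry, $\zeta$ has nonnegative mean after the reweighting. So $\mathbb E\|\mathcal X_\theta\|_2^2=\mathbb E|\theta|^2/(2n)\ge\varepsilon^2$, which is the first claim of the theorem.

Let $\hat{\mathcal X}$ have degree $D$. Apply Lemma 4 to each coordinate $\sqrt{2n}\langle\hat{\mathcal X},u_{ijl}\rangle$, and Lemma 5 to the resulting polynomial map. With Bessel's inequality, this gives

$$\big(\mathbb E\langle\hat{\mathcal X},\mathcal X_\theta\rangle\big)^2\le\frac{25J}{2n}\,\mathbb E\|\hat{\mathcal X}\|_2^2.$$

Expanding the squared error now yields $\mathbb E\|\hat{\mathcal X}-\mathcal X_\theta\|_2^2\ge\mathbb E\|\mathcal X_\theta\|_2^2-25J/(2n)$. ∎

### D. Proof Of Corollary 1

The first claim is a standard application of Assouad's lemma [27]. For signals bounded by $1/2$, the Kullback–Leibler divergence between the two samples is $\lesssim n\|\mathcal X-\mathcal X'\|_2^2$ in both response models. Consider signals $\delta\sum_{b=1}^N\pm g_b$ in $\mathcal F$ that obey this bound, where the $g_b$ have disjoint supports and $\|g_b\|_2^2\asymp1/N$. If $n\delta^2\le cN$, Assouad's lemma gives a minimax risk of order at least $\delta^2$. We use two such families.

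- Split the nodes into $s_0$ balanced groups. Let $g_b$ be the indicator of the edges from one node to one group, constant in time. The signals have rank at most $s_0$, so their rows and columns together span at most $s$ dimensions. Here $N=ms_0$ and $\delta^2=c\,ms/n$.
- Split the nodes into $s$ balanced groups, and put $L=\lceil(n/s^2)^{1/(2\alpha+1)}\rceil$. Let $g_b$ equal $\chi(Lt-l+1)$ on the edges between one ordered pair of groups. Here $N=s^2L$ and $\delta=cL^{-\alpha}$.

These families give the two terms of $\rho_\infty$.

Now let $\mathcal R$ be the worst-case risk of an estimator of degree $D$. If $D\vee s^2>D_*$, then $\rho(D)\le\rho_\infty\lesssim\mathcal R$. Otherwise, Theorem 2 gives $\rho(D)/q^4\lesssim\mathcal R+q\rho_\infty\lesssim q\mathcal R$. ∎

## REFERENCES

[1] H. Xu and C. Zhang, "Functional-edged network modeling," arXiv:2404.00218, 2024.

[2] R. Han, P. Shi, and A. R. Zhang, "Guaranteed functional tensor singular value decomposition," arXiv:2108.04201, 2021.

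[3] Z. Chen, Y. Yang, and F. Yao, "Dynamic matrix recovery," *J. Amer. Statist. Assoc.*, 2024.

[4] Z. Huang, Z. Chen, F. Yao, and Y. Yang, "Tensor recovery with heterogeneous mode structures," arXiv:2611.30435, 2026.

[5] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[6] M. Pensky, "Dynamic network models and graphon estimation," *Ann. Statist.*, 2019.

[7] J. Lei and K. Z. Lin, "Bias-adjusted spectral clustering in multi-layer stochastic block models," *J. Amer. Statist. Assoc.*, 2023.

[8] J. Lei, A. R. Zhang, and Z. Zhu, "Computational and statistical thresholds in multi-layer stochastic block models," arXiv:2311.07773, 2023.

[9] Y. Luo and C. Gao, "Computational lower bounds for graphon estimation via low-degree polynomials," arXiv:2308.15728, 2023.

[10] A. Zhang and D. Xia, "Tensor SVD: Statistical and computational limits," *IEEE Trans. Inf. Theory*, 2018.

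[11] P. Raghavendra, S. Rao, and T. Schramm, "Strongly refuting random CSPs below the spectral threshold," in *Proc. STOC*, 2017.

[12] A. S. Wein, A. El Alaoui, and C. Moore, "The Kikuchi hierarchy and tensor PCA," in *Proc. FOCS*, 2019.

[13] M. B. Hastings, "Classical and quantum algorithms for tensor principal component analysis," *Quantum*, 2020.

[14] A. Schmidhuber and M. B. Hastings, "The Kikuchi hierarchy is sharp for $k$XOR," arXiv:2607.29672, 2026.

[15] "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768, 2026.

[16] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636, 2019.

[17] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[18] D. Fu and Y. Sohn, "Low-degree estimation thresholds in planted hypergraphs and tensor PCA," arXiv:2605.30113, 2026.

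[19] K. Tsirkas, L. Wang, and I. Zadik, "The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds," arXiv:2603.20070, 2026.

[20] J. Holmgren and A. S. Wein, "Counterexamples to the low-degree conjecture," arXiv:2004.08454, 2020.

[21] B. Simon, "The classical limit of quantum partition functions," *Comm. Math. Phys.*, 1980.

[22] A. Okounkov and A. Vershik, "A new approach to representation theory of symmetric groups," *Selecta Math.*, 1996.

[23] W. Fulton, *Young Tableaux*. Cambridge Univ. Press, 1997.

[24] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[25] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[26] G. Pisier, "Quantum expanders and geometry of operator spaces," *J. Eur. Math. Soc.*, 2014.

[27] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
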